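# Efficient stochastic gradient Langevin averages by cancellation of the injected noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a Langevin sampler that uses one stochastic gradient per step and whose plain averages carry, to leading order, only the error of the gradient noise. It takes short non-Gaussian steps and tilts each one against the accumulated discrepancy of earlier steps from the same small cell. It uses neither the observable nor a Poisson solution. Fix the dimension $d$, a measurable dissipative drift of linear growth, and sub-Gaussian gradient noise with covariance $\Sigma$. For every measurable observable $h$ of polynomial growth, the average of $m$ steps satisfies

$$\sqrt m\,(\bar h_m-\pi h)\Longrightarrow \mathcal N\big(0,\ \pi(\nabla f^\top\Sigma\nabla f)\big),$$

where $\pi$ is the invariant law of the diffusion itself and $f$ solves its Poisson equation. With exact gradients the error is thus $o_{\mathbb P}(m^{-1/2})$.

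Suppose also that the drift and observable are Hölder of noninteger order $\sigma>0$, with polynomially growing norms, and that the sampler is tuned to $\sigma$. Then the exact-gradient error is at most $m^{-1/2-\sigma/(2\sigma+2d+2)}$ up to logarithms. When the limiting variance is positive, relative Gaussian tail accuracy holds up to radius $m^\beta$ for $\beta<\sigma/(6\sigma+4d+4)$, and up to a smaller power with a normalizer computed from the trajectory.

For Gaussian gradient noise with continuous positive definite covariance, the limiting variance is the local minimax bound among algorithms whose queries are asymptotically $\pi$-distributed. Any other deterministic limiting distribution of queries is strictly worse for some observable. The constants are not uniform in the dimension.

## 1 Introduction

Suppose that $m$ stochastic gradients are available for estimating the invariant mean of a diffusion. Stochastic gradient Langevin dynamics (SGLD) spends them on a trajectory with step size $\eta$ and horizon $T=m\eta$. The Poisson equation splits the error of its time average into three parts. The injected Gaussian noise contributes $T^{-1/2}$, the discretization contributes $\eta$, and the gradient noise contributes $m^{-1/2}$. The first two are created by the algorithm, and balancing them gives the familiar rate $m^{-1/3}$ [TTV16]. We ask whether a sampler can remove both and keep only the third.

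Dai, Fan, and Lu [DFL26] and Sun [Sun26] prove self-normalized moderate deviations for SGLD by normalizing the first part with the gradient of the Poisson solution. Sun computes this gradient by auxiliary simulation with exact coefficient evaluations. The bias conditions in [Sun26] force intervals wider than $m^{-1/3}$, or wider than $m^{-2/5}$ after a correction. The gradient noise appears there as the small term $\eta\nabla f^\top\Sigma\nabla f$, which limits the range of the Gaussian approximation. We show that the Poisson martingale of the injected noise can be cancelled without being computed. That small term then becomes the whole asymptotic variance.

Theorem 2.2 gives the resulting central limit theorem at scale $\sqrt m$, centered at the exact invariant mean. It holds in every fixed dimension, for dissipative drifts of linear growth and sub-Gaussian gradient noise. The drift need not be a gradient, and neither it nor the observable need be continuous. One run serves all observables of polynomial growth. Under Hölder regularity, Theorems 2.3 and 2.4 give a polynomially small remainder and relative Gaussian tails. For nondegenerate Gaussian gradient noise, Theorem 7.1 shows that no algorithm whose queries have a deterministic limiting distribution improves on our variance for one observable without losing on another. Together these results are a sampling counterpart of the efficiency of averaged stochastic approximation [PJ92].

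The gain over [Sun26] is in the width and centering of the intervals and in the hypotheses. We do not claim a larger tail radius. The sampler differs from SGLD in its step law and in having a memory. The memory has fewer than $\sqrt m$ cells for large $m$, but the constants grow at least exponentially with $d$, so we make no claim of practical advantage in high dimension.

Several earlier methods reduce or remove the bias. They include second-order stochastic gradient schemes [YWLK26], piecewise deterministic samplers with subsampling [BFR19], high-accuracy samplers [CCDR26], and exact simulation [BJL26]. Their own randomness still contributes a Monte Carlo variance, which persists with exact gradients. Control variates attack that variance by changing the estimator. They can beat $m^{-1/2}$ for smooth problems with exact gradients [OGC17], and they have been applied to stochastic gradient samplers [BIMNS21].

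The closest precedents change the dynamics instead. Rotor walks [HP10] attain error $O(1/m)$ for finite chains with known transition probabilities. Self-repellent walks on finite graphs [DHE23] reduce the asymptotic variance as a repulsion parameter grows, and [HCK+26] extends the idea to general spaces through a running average of the score. Farell [Far26] cancels innovations across parallel chains. We know of no earlier stochastic gradient sampler whose unweighted averages attain the variance above.

The proof has two ingredients. The first is a step law, affine in the gradient, whose Poisson equation reproduces that of the diffusion exactly. Placing the gradient in the sign of a symmetric step is the device of skew-symmetric schemes [ILN+24], and applying a generator to a localized fundamental solution is classical in walk-on-spheres methods [ENS89]. The second is a feedback which keeps the polynomial moments of the steps from each cell within a logarithm of their targets, as a rotor does. The feedback is orthogonal to the error of local polynomial approximation. That error therefore remains an exact martingale, which is why no smoothness is needed. Haber [Hab69] similarly combined polynomial exactness with unbiasedness in quadrature.

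Section 2 defines the sampler and states the limit theorems. Sections 3–5 prove them. Section 6 constructs confidence intervals, and Section 7 gives examples and the lower bound. Appendix A collects the estimates for the Poisson equation.

## 2 Model and main results

### 2.1 Dynamics and assumptions

Fix $d\ge1$, $\delta>0$ and $x_0\in\mathbb R^d$, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. The diffusion and its generator are

$$d\mathsf X_t=b(\mathsf X_t)\,dt+\sqrt\delta\,dB_t,\qquad L=b\cdot\nabla+\tfrac\delta2\Delta .$$

A query at $x$ returns $b(x)+Z(x,\zeta)$. Here $Z$ is jointly measurable, and each query uses a fresh independent copy of $\zeta$. Let $\Sigma(x)$ be the covariance of $Z(x,\zeta)$.

**Assumption 2.1.** *There are positive constants $B,K,K_1,K_2,H,a$ such that, for all $x,u\in\mathbb R^d$:*

*(i) $b$ is Borel, $|b(x)|\le B\langle x\rangle$, and $x\cdot b(x)\le-K_1|x|^2+K_2$;*

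*(ii) $\mathbb EZ(x,\zeta)=0$ and $\mathbb Ee^{u\cdot Z(x,\zeta)}\le\exp\{K^2\langle x\rangle^2|u|^2/2\}$;*

*(iii) $h$ is Borel and $|h(x)|\le H\langle x\rangle^a$.*

For noninteger $\sigma>0$, let $\mathcal C^\sigma$ consist of the functions whose $C^\sigma$ Hölder norm on the ball $B(x,1)$ grows at most polynomially in $|x|$. The model is *$\sigma$-smooth* if $b,h\in\mathcal C^\sigma$. By convention, every model is $0$-smooth. The hypotheses of [Sun26] imply Assumption 2.1 and $\sigma$-smoothness for all noninteger $\sigma<5$.

Lemma A.1 provides the invariant law $\pi$ and a $C^1$ function $f$ with $Lf=h-\pi h$ almost everywhere. Set

$$\theta=\pi h,\qquad v=\pi(\nabla f^\top\Sigma\nabla f).$$

### 2.2 The balanced walk

Fix an exponent $0<\kappa<1/(2d+2)$ and an integer degree $q\ge2$. For a budget $m$, put

$$s=m^{-\kappa},\qquad \eta=\frac{s^2}{3d\delta},\qquad R=\log m .$$

Let $\omega_d$ be the area of the unit sphere. For $|g|\le\delta/(4s)$ define

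$$p_g(z)=\frac{\mathbf 1_{\{|z|<s\}}}{\omega_d\,s\,|z|^{d-1}}\Big\{1+\frac2\delta(s-|z|)\,\frac{g\cdot z}{|z|}\Big\},\qquad P_g\phi(x)=\int p_g(z)\phi(x+z)\,dz. \tag{1}$$

This is a probability density between $p_0/2$ and $3p_0/2$. To sample it, draw a uniform length in $(0,s)$ and a uniform line, and let $g$ bias the choice of sign. Its first two moments are those of a Langevin step:

$$\int z\,p_g(z)\,dz=\eta g,\qquad\int zz^\top p_g(z)\,dz=\eta\delta I. \tag{2}$$

Let $c(x)$ be a nearest point of the lattice $(s/\sqrt d)\mathbb Z^d$, with a fixed rule for ties, so that $|x-c(x)|\le s/2$. Consider the polynomials of degree at most $q$ that have mean zero under the uniform law on $B(0,1/2)$. Let $\Psi$ be the vector formed by an orthonormal basis of this space. For a lattice point $c$, let $u_c$ be the uniform density on $B(c,s/2)$, and put

$$\Psi_c(y)=\Psi\Big(\frac{y-c}s\Big),\qquad A=\sup_{|y|\le3/2}|\Psi(y)|\ge1,\qquad\varepsilon_0=\frac1{d\,2^{d+1}} .$$

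Each lattice point carries a vector counter $w_k(c)$, initially zero. Starting at $X_0=x_0$, step $k$ is as follows.

1. Query $G_k=b(X_k)+Z_k$. If $|X_k|>R$, set $X_{k+1}=x_0$ and change nothing else. Call this a *restart*.

2. Otherwise, let $g_k$ be the projection of $G_k$ onto the ball of radius $\delta/(4s)$, and let $c=c(X_k)$. With the convention $0/|0|=0$, draw $X_{k+1}$ from the density
$$y\longmapsto p_{g_k}(y-X_k)-\frac{\varepsilon_0}{A}\,u_c(y)\,\Psi_c(y)\cdot\frac{w_k(c)}{|w_k(c)|}. \tag{3}$$

3. Add $D_k=\Psi_c(X_{k+1})-P_{g_k}\Psi_c(X_k)$ to the counter at $c$.

We have $B(c,s/2)\subset B(X_k,s)$, and $p_{g_k}\ge1/(2\omega_ds^d)$ on $B(0,s)$. Hence $p_{g_k}(y-X_k)\ge\varepsilon_0u_c(y)$ almost everywhere. So (3) is a probability density bounded by $2p_{g_k}(y-X_k)$, and rejection sampling takes two trials on average. The integral in $D_k$ is an explicit polynomial in $(X_k-c)/s$ and $sg_k$. Each step thus costs one query and $O(1)$ expected operations. At most $C(R/s)^d$ counters are ever used.

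### 2.3 Limit theorems

Put $I_k=\mathbf 1_{\{|X_k|\le R\}}$ and

$$\bar h_m=\frac1m\sum_{k<m}h(X_k),\qquad S_n=\sum_{k<n}\{h(X_k)-\theta\},\qquad N_n=-\sum_{k<n}I_k\,Z_k\cdot\nabla f(X_k).$$

Constants $C$ may depend on the model and on $d,\delta,x_0,\kappa,q$, but not on $m$ or on the level $t\ge1$. All estimates are for large $m$. We write $U\lesssim U'$ for $U\le C(\log m)^CU'$. A bound holds *at level $t$* if it fails with probability at most $Ce^{-t}$.

**Theorem 2.2** (Central limit theorem). *Under Assumption 2.1, for any $q\ge2$ and $0<\kappa<1/(2d+2)$, the balanced walk satisfies*

$$\sqrt m\,(\bar h_m-\theta)=\frac{N_m}{\sqrt m}+o_{\mathbb P}(1)\Longrightarrow\mathcal N(0,v).$$

**Theorem 2.3** (Pathwise expansion). *Suppose Assumption 2.1 holds, the model is $\sigma$-smooth with $\sigma\ge0$, and $q\ge\lfloor\sigma\rfloor+2$. Then, at level $t$,*

$$\max_{n\le m}|S_n-N_n|\lesssim t\,s^{-d-1}+s^\sigma\sqrt{mt}. \tag{4}$$

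*For $\sigma=0$, the constants depend on $h$ only through $H$ and $a$.*

Write $\overline\Phi$ for the upper standard normal tail. Say that $W$ has *Gaussian tails up to $r$* if, for both signs,

$$\sup_{0\le x\le r}\Big|\frac{\mathbb P(\pm W>x)}{\overline\Phi(x)}-1\Big|\longrightarrow0 .$$

**Theorem 2.4** (Relative Gaussian tails). *Under the hypotheses of Theorem 2.3, suppose that $v>0$ and that $\beta>0$ satisfies*

$$3\beta+(d+1)\kappa<\tfrac12,\qquad2\beta<\sigma\kappa. \tag{5}$$

*Then $\sqrt{m/v}\,(\bar h_m-\theta)$ has Gaussian tails up to $m^\beta$.*

**Corollary 2.5** (Explicit schedules). *Assume the hypotheses of Theorem 2.3 with $\sigma>0$.*

*(a) If $v>0$ and $\kappa=1/(3\sigma+2d+2)$, then Theorem 2.4 applies for every $0<\beta<\sigma/(6\sigma+4d+4)$.*

*(b) If $Z=0$ and $\kappa=1/(2\sigma+2d+2)$, then at level $t$*
$$|\bar h_m-\theta|\lesssim t\,m^{-1/2-\sigma/(2\sigma+2d+2)}.$$

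*Proof.* Substitute in (5) and (4), noting that $N_m=0$ in (b). □

As $\sigma\to\infty$, the radius exponent in (a) tends to $1/6$, the classical limit for sums of independent skewed variables. The error exponent in (b) tends to $-1$.

## 3 The one-step Poisson identity

Define, at every point,

$$\psi=\frac2\delta\,(h-\theta-b\cdot\nabla f).$$

This is a version of $\Delta f$. By Lemma A.1, $|f|+|\nabla f|+|\psi|\le C\langle x\rangle^{a'}$ for some exponent $a'$, which we enlarge when needed.

### 3.1 Inversion of the step kernel

**Lemma 3.1** (Exact identity). *There is a symmetric probability measure $\nu$, with $\int|z|^j\,\nu(dz)\le C_js^j$ for all $j$, such that*

$$\phi=\nu*F,\qquad F=f-\tfrac{s^2}2\psi,$$

*satisfies, for every $x$ and every $|g|\le\delta/(4s)$,*

$$P_g\phi(x)-\phi(x)=\eta\big\{h(x)-\theta+(g-b(x))\cdot\nabla f(x)\big\}. \tag{6}$$

*Proof.* Define

$$\varrho(z)=\frac{6d}{\omega_ds^2}\,\mathbf 1_{\{|z|<s\}}\int_{|z|}^s\Big(1-\frac us\Big)u^{1-d}\,du ,$$

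and let $\mathsf I$ be the unit mass at the origin. Radial differentiation gives $\varrho\in W^{1,1}$ and

$$p_g=p_0-\eta\,g\cdot\nabla\varrho,\qquad\frac{s^2}{6d}\Delta\varrho=p_0-\mathsf I. \tag{7}$$

The mass at the origin comes from the flux through small spheres. There is no surface term, since $\nabla\varrho$ vanishes at $|z|=s$. Testing the second identity against $|z|^2$ gives $\int\varrho=1$.

Bounding $u^{1-d}$ by $|z|^{1-d}$ shows that $\varrho\le3d\,p_0$. Thus $\mathsf k=p_0-\varrho/(3d)$ is nonnegative, has mass $1-1/(3d)$, and is supported in $\{|z|\le s\}$. Let

$$\nu=\frac1{3d}\sum_{n\ge0}\mathsf k^{*n}.$$

This is the law of a geometric sum of steps of length at most $s$, which gives the moment bounds. By construction $\nu*(\mathsf I-\mathsf k)=\mathsf I/(3d)$, and by (7)

$$\mathsf I-\mathsf k=\frac1{3d}\Big(\varrho-\frac{s^2}2\Delta\varrho\Big).$$

Therefore $\varrho*\phi=\nu*(\varrho-\frac{s^2}2\Delta\varrho)*f=f$. Both sides are $C^1$, so this equality and the equality of gradients hold everywhere. Also $\phi-\mathsf k*\phi=F/(3d)$ everywhere. It follows that

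$$p_0*\phi-\phi=\frac{f-F}{3d}=\frac{s^2}{6d}\psi=\frac{\eta\delta}2\psi .$$

The first identity in (7) gives $P_g\phi=p_0*\phi+\eta\,g\cdot\nabla(\varrho*\phi)$. Substituting the definition of $\psi$ proves (6). □

### 3.2 Polynomial projections

Let $\mathcal F_k$ be the history through the choice of $X_k$. For a locally bounded Borel function $\phi$, let $\mathcal E_\infty(\phi;x)$ be its distance from the polynomials of degree at most $q$ in the supremum norm on $B(x,2s)$. Let $\mathcal E_*(\phi;x)$ be the same distance in $L^{2d+2}$ of the uniform probability on that ball. Put $\gamma_c=\int\phi\,\Psi_c\,u_c$.

**Lemma 3.2** (The residual is a martingale difference). *Let $\phi$ be any locally bounded Borel function. At a step that is not a restart, with $x=X_k$ and $c=c(x)$,*

$$\phi(X_{k+1})-P_{g_k}\phi(x)=\gamma_c\cdot D_k+\mu_k,\qquad\mathbb E[\mu_k\mid\mathcal F_k,G_k]=0. \tag{8}$$

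*Moreover,*

$$|\gamma_c|\le\sup_{B(x,2s)}|\phi-\phi(x)|,\qquad|\mu_k|\le C\mathcal E_\infty(\phi;x),\qquad\mathbb E[\mu_k^2\mid\mathcal F_k]\le C\mathcal E_*(\phi;x)^2 .$$

*Proof.* The orthogonal projection of $\phi$ in $L^2(u_c)$ onto polynomials of degree at most $q$ is $\Pi\phi=\int\phi u_c+\gamma_c\cdot\Psi_c$. Regard it as a polynomial on $\mathbb R^d$ and set $e=\phi-\Pi\phi$. Then (8) holds with $\mu_k=e(X_{k+1})-P_{g_k}e(x)$. Since $\int e\,\Psi_cu_c=0$, the second term of (3) does not affect the mean of $e(X_{k+1})$. This proves the centering.

The bound on $\gamma_c$ is Bessel's inequality applied to $\phi-\phi(x)$. For any polynomial $Q$ of degree at most $q$, we have $e=(\phi-Q)-\Pi(\phi-Q)$, and

$$\sup_{B(x,s)}|\Pi(\phi-Q)|\le(1+A)\,\|\phi-Q\|_{L^2(u_c)}.$$

This gives the bound on $|\mu_k|$.

The density (3) is at most $3p_0(y-x)$. The function $|z|^{1-d}$ is locally integrable to the power $(d+1)/d$. Hölder's inequality with exponents $(d+1)/d$ and $d+1$ therefore gives

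$$\int p_0(y-x)\,e(y)^2\,dy\le C\mathcal E_*(\phi;x)^2,$$

which is the last bound. □

**Lemma 3.3** (Local approximation). *Under the hypotheses of Theorem 2.3, the function $\phi$ of Lemma 3.1 satisfies*

$$|\phi(x)|\le C\langle x\rangle^{a'},\qquad\sup_{B(x,2s)}|\phi-\phi(x)|\le Cs\langle x\rangle^{a'},\qquad\mathcal E_\infty(\phi;x)\le Cs^{\sigma+2}\langle x\rangle^{a'} .$$

*In addition, $\pi\big(s^{-4}\mathcal E_*(\phi;\cdot)^2\big)\to0$ as $s\to0$.*

*Proof.* We first treat $F=f-s^2\psi/2$. The first two bounds follow from the growth of $f$, $\nabla f$ and $\psi$. For $\sigma>0$, the third is Taylor's theorem for $f\in\mathcal C^{\sigma+2}$ and $\psi\in\mathcal C^\sigma$. For $\sigma=0$, it follows from Lemma A.2 and the bound on $\psi$. Lemma A.2 and Lebesgue's differentiation theorem for $\psi$ also show that $s^{-2}\mathcal E_*(F;x)\to0$ for almost every $x$. By domination, the convergence holds in $L^1_{\rm loc}$.

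Both distances are seminorms that commute with translations. Minkowski's inequality thus gives $\mathcal E(\phi;\cdot)\le\nu*\mathcal E(F;\cdot)$ for each of them. With the moment bounds on $\nu$, this transfers the three estimates and the $L^1_{\rm loc}$ convergence to $\phi$. Finally, $s^{-2}\mathcal E_*(\phi;x)\le C\langle x\rangle^{a'}$, and $\pi$ is absolutely continuous with all moments finite. Dominated convergence in $\pi$-measure proves the last claim. □

## 4 Counters, clipping and restarts

All visited states satisfy $|X_k|\le R+1$. At restarts we set $g_k=G_k$, $D_k=0$ and $\mu_k=0$.

### 4.1 The counters

The following is a drift argument in the manner of Hajek [Haj82].

**Lemma 4.1** (Counter bound). *At level $t$, $\max_{k\le m}\max_c|w_k(c)|\le C(t+\log m)$. Consequently,*

$$\max_{k\le m}\sum_c|w_k(c)|\lesssim t\,s^{-d}.$$

*Proof.* Consider a step that is not a restart, and let $w$ be the current counter. We have $|D_k|\le2A$. Orthonormality and (3) give

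$$\mathbb E[D_k\mid\mathcal F_k,G_k]=-\frac{\varepsilon_0}A\,\frac w{|w|}.$$

Put $\lambda=\varepsilon_0/(8A^3)$ and $Y=|w+D_k|-|w|$. Suppose first that $|w|\ge4A^3/\varepsilon_0$. Since

$$Y\le\frac{w\cdot D_k}{|w|}+\frac{|D_k|^2}{2|w|},$$

the conditional mean of $Y$ is at most $-\varepsilon_0/(2A)$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E[e^{\lambda Y}\mid\mathcal F_k]\le1-\frac{\lambda\varepsilon_0}{2A}+4A^2\lambda^2=1 .$$

If instead $|w|<4A^3/\varepsilon_0$, then $e^{\lambda|w+D_k|}\le3$.

Only one counter changes at each step. Hence

$$\sum_c\big(e^{\lambda|w_k(c)|}-1\big)+3(m-k)$$

is a nonnegative supermartingale starting at $3m$. It exceeds $3me^t$ with probability at most $e^{-t}$. This proves the first claim, and counting cells proves the second. □

### 4.2 Localization

**Lemma 4.2** (Clipping and restarts). *At level $t$,*

$$\sum_{k<m}|G_k-g_k|\lesssim t,\qquad\sum_{k<m}(1-I_k)\lesssim t\,s^{1-d}.$$

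*Proof.* On $\{I_k=1\}$, Assumption 2.1 gives $\mathbb E[e^{c_1|G_k|^2/R^2}\mid\mathcal F_k]\le C$ for some $c_1>0$. The clipping level $\delta/(4s)$ is a positive power of $m$. Therefore $\mathbb E[e^{|G_k-g_k|/R}\mid\mathcal F_k]\le1+1/m$, and Markov's inequality proves the first bound.

The feedback can be much stronger than the drift, so restarts must be controlled through the counters. Let $V(x)=e^{\langle x\rangle-R}$. Its derivatives of orders up to three are bounded by $CV$, and $V\le C$ on $B(0,R+1)$. By (2) and Taylor's theorem,

$$P_gV-V\le\eta\,\{g\cdot\nabla V+CV\}.$$

Apply Lemma 3.2 to $V$. Its coefficients satisfy $|\gamma_c|\le Cs$, and $|\mu_k|\le Cs^3V(X_k)\le C\eta V(X_k)$. Dissipativity and $e^{-R}=1/m$ give

$$b\cdot\nabla V+CV\le(C'-K_1\langle x\rangle)V\le\frac{C''}m-V .$$

At a step that is not a restart, we conclude that

$$V(X_{k+1})-V(X_k)\le\gamma_{c(X_k)}\cdot D_k+\frac{C\eta}m+C\eta|G_k-g_k|+\eta\{Z_k\cdot\nabla V(X_k)-V(X_k)\}.$$

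At a restart, $V(X_k)\ge1$ and $V(x_0)\le1/2$, so the increment is at most $-1/2$. Summing over $k<m$ and using $V\ge0$ yields

$$\frac12\sum_{k<m}(1-I_k)\le C+Cs\sum_c|w_m(c)|+C\eta\sum_{k<m}|G_k-g_k|+\eta\sum_{k<m}I_k\{Z_k\cdot\nabla V(X_k)-V(X_k)\}.$$

On $\{I_k=1\}$, the variable $Z_k\cdot\nabla V(X_k)$ is conditionally sub-Gaussian with variance proxy $CR^2V(X_k)$. So, for a small constant $c_2>0$, the exponential of $c_2R^{-2}$ times the last sum has mean at most one. That sum is therefore at most $CR^2t$ at level $t$. Lemma 4.1 and the first bound complete the proof. □

## 5 Transfer to the empirical average

### 5.1 Proof of the pathwise expansion

*Proof of Theorem 2.3.* Take $\phi$ from Lemma 3.1, with the corresponding $\gamma_c$ and $\mu_k$, and let $M_n=\sum_{k<n}\mu_k$. Combine (6) with (8), and use $g_k-b(X_k)=Z_k-(G_k-g_k)$. The increments $D_k$ in each cell sum to its counter, so

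$$\begin{aligned}S_n-N_n+\frac{M_n}\eta={}&\frac1\eta\sum_{k<n}I_k\{\phi(X_{k+1})-\phi(X_k)\}-\frac1\eta\sum_c\gamma_c\cdot w_n(c)\\&+\sum_{k<n}(G_k-g_k)\cdot\nabla f(X_k)+\sum_{k<n}(1-I_k)\{h(X_k)-\theta\}.\end{aligned}$$

At the visited states, $|\phi|+|h|+|\nabla f|\lesssim1$ and $|\gamma_c|\lesssim s$. The first sum telescopes between restarts. Since $\eta$ is a constant multiple of $s^2$, Lemmas 4.1 and 4.2 give, at level $t$,

$$\max_{n\le m}\Big|S_n-N_n+\frac{M_n}\eta\Big|\lesssim t\,s^{-d-1}. \tag{9}$$

By Lemmas 3.2 and 3.3, $M$ is a martingale with increments $\lesssim s^{\sigma+2}$. Azuma's maximal inequality proves (4). For $\sigma=0$, every estimate used depends on $h$ only through $H$ and $a$. □

### 5.2 Proof of the central limit theorem

The increments $\xi_k=-I_kZ_k\cdot\nabla f(X_k)$ of $N$ are conditionally sub-Gaussian with a deterministic variance proxy $\ell^2$, where $1\le\ell\lesssim1$. Thus $|N_m|\lesssim\sqrt{mt}$ at level $t$. With Theorem 2.3 for $\sigma=0$, this gives

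$$|\bar h_m-\pi h|\lesssim\sqrt{t/m}+t\,s^{-d-1}/m\qquad\text{at level }t, \tag{10}$$

uniformly over observables with a given growth bound.

Apply (10) to the Borel function $\nabla f^\top\Sigma\nabla f$, and remove the restarts by Lemma 4.2. The predictable bracket of $N$ then satisfies

$$\Big|\frac{\langle N\rangle_m}m-v\Big|\lesssim\sqrt{t/m}+t\,s^{-d-1}/m\qquad\text{at level }t. \tag{11}$$

*Proof of Theorem 2.2.* We have $\sum_k\mathbb E\xi_k^4\lesssim m$. This bound, (11) and the martingale central limit theorem give $N_m/\sqrt m\Rightarrow\mathcal N(0,v)$. Since $(d+1)\kappa<1/2$, the right side of (9) is $o(\sqrt m)$ at level $\log m$.

It remains to show that $M_m=o_{\mathbb P}(\eta\sqrt m)$. The functions $h_s=s^{-4}\mathcal E_*(\phi;\cdot)^2$ obey a growth bound independent of $s$, so (10) applies to them. By Lemmas 3.2 and 3.3,

$$\frac{\langle M\rangle_m}{m\eta^2}\le\frac Cm\sum_{k<m}h_s(X_k)=C\pi(h_s)+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

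Lenglart's inequality finishes the proof. □

### 5.3 Proof of the tail approximation

We use three known facts.

- **Completion** [Sun26, Lemma 4.5]. Suppose a martingale has increments bounded by $\epsilon\le1/2$, and its bracket is within $D\le1/4$ of one outside an event of probability $p$. On an enlarged space there is a martingale with the same increment bound and with bracket always within $D$ of one. Its terminal value $W$ agrees with the original outside an event of probability at most $p$.

- **Cramér bound** [FGL13, Theorems 2.1 and 2.2]. For such a $W$ there are absolute constants $c_3,C$ such that, if $D\le c_3$ and $0\le x\le c_3/\epsilon$,
$$\Big|\log\frac{\mathbb P(\pm W>x)}{\overline\Phi(x)}\Big|\le C\big\{x^3\epsilon+x^2D+(1+x)(\epsilon|\log\epsilon|+\sqrt D)\big\}. \tag{12}$$

- **Perturbation** [Sun26, Lemma 5.1]. Let $r\to\infty$, and let $W$ have Gaussian tails up to $r+2$. Suppose that $\widehat W=(W+\Delta_1)(1+\Delta_2)$ outside an event of probability $o(\overline\Phi(r))$, with deterministic bounds $|\Delta_1|\le o(1/r)$ and $|\Delta_2|\le o(1/r^2)$. Then $\widehat W$ has Gaussian tails up to $r$.

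*Proof of Theorem 2.4.* Put $r=m^\beta$ and work at level $t=r^2$. Failure probabilities are then $o(\overline\Phi(r))$.

Replace $\xi_k$ by $\xi_k\mathbf 1_{\{|\xi_k|\le\ell R\}}$ and recenter conditionally. The sub-Gaussian bound gives

$$\mathbb E\big[(1+\xi_k^2/\ell^2)\,e^{|\xi_k|/\ell}\,\mathbf 1_{\{|\xi_k|>\ell R\}}\mid\mathcal F_k\big]\le m^{-2}.$$

Hence the total recentering and the total change in the bracket are $\lesssim1$. By the exponential Markov inequality, the discarded terms have absolute sum at most $\ell(t+1)$ at level $t$.

Divide the truncated martingale by $\sqrt{mv}$. Its increments are bounded by some $\epsilon\lesssim m^{-1/2}$. By (11) and (5), its bracket is within $D\lesssim r/\sqrt m$ of one at level $t$. Let $W$ be its completion. For $x\le r+2$, the right side of (12) is $\lesssim(r^3/\sqrt m)^{1/2}$, which tends to zero because $\beta<1/6$. So $W$ has Gaussian tails up to $r+2$.

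Finally, Theorem 2.3 gives, at level $t$,

$$r\,\big|\sqrt{m/v}\,(\bar h_m-\theta)-W\big|\lesssim r^3s^{-d-1}m^{-1/2}+r^2s^\sigma. \tag{13}$$

Both terms are negative powers of $m$ by (5). The perturbation fact completes the proof. □

## 6 A normalizer computed from the trajectory

Let $n=\lfloor m^\alpha\rfloor$ with $0<\alpha<1$, put $k_i=\lfloor im/n\rfloor$, and define the batch estimator

$$\widehat v=\frac1m\sum_{i=1}^n\Big(\sum_{k_{i-1}\le k<k_i}\{h(X_k)-\bar h_m\}\Big)^2 .$$

It uses only the values $h(X_k)$.

**Theorem 6.1** (Confidence intervals). *Assume the hypotheses of Theorem 2.3 and $v>0$. Suppose that $\beta>0$ and*

$$6\beta<\alpha,\qquad6\beta+\alpha<2\sigma\kappa,\qquad8\beta+\alpha+2(d+1)\kappa<1. \tag{14}$$

*Then*

$$\sup_{0\le x\le m^\beta}\Big|\frac{\mathbb P\{|\bar h_m-\theta|>x\sqrt{\widehat v/m}\}}{2\overline\Phi(x)}-1\Big|\longrightarrow0 .$$

*The choice $\kappa=3/(7\sigma+6d+6)$, $\alpha=\sigma\kappa$ allows every $0<\beta<\sigma/(14\sigma+12d+12)$.*

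*Proof.* The conditions (14) imply (5). Again put $r=m^\beta$ and $t=r^2$, so that $t\le n$.

Let $U_i=N_{k_i}-N_{k_{i-1}}$. Given $\mathcal F_{k_{i-1}}$, this variable is sub-Gaussian with proxy $\ell^2\lceil m/n\rceil$. The variables $U_i^2-(\langle N\rangle_{k_i}-\langle N\rangle_{k_{i-1}})$ are therefore martingale differences, conditionally sub-exponential on a scale $\lesssim m/n$. Bernstein's inequality and (11) give, at level $t$,

$$\Big|\frac1m\sum_iU_i^2-v\Big|\lesssim\frac r{\sqrt n}.$$

Let $E=\max_{j\le m}|S_j-N_j|$. The $i$th batch sum in $\widehat v$ differs from $U_i$ by at most $2E+\lceil m/n\rceil|\bar h_m-\theta|$. The triangle inequality in $\mathbb R^n$, with (4) and (10), now gives

$$|\sqrt{\widehat v}-\sqrt v|\lesssim\frac r{\sqrt n}+\sqrt{\frac nm}\,\big(r^2s^{-d-1}+rs^\sigma\sqrt m\big)$$

at level $t$. Multiplied by $r^2$, each term is a negative power of $m$ by (14). Apply the perturbation fact using this bound and (13), and add the two tails. The final assertion follows by substitution. □

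With the hypotheses and coefficient evaluations of [Sun26], the whole range of Theorem 2.4 is available. Apply [Sun26, Theorem 6.1], with the covariance factor set to zero, to compute $\nabla f$ at the visited states within $1/m$, with failure probability $e^{-r^2}$. By (11), inserting these values in $\langle N\rangle_m/m$ gives a normalizer with relative error $o(r^{-2})$.

## 7 Examples and the variance bound

### 7.1 Three models

In the linear model of [Sun26, Section 7.2], $b(x)=h(x)=-\lambda x$ and the gradient noise has constant variance $\Sigma$. Here $f(x)=x$ up to a constant. The SGLD average has variance asymptotic to $(\delta+\eta\Sigma)/(m\eta)$. The limiting variance of the balanced walk is $\Sigma/m$, that of the mean of the $m$ gradient errors.

The double-well model with skewed noise in [Sun26, Proposition 7.1] is $\sigma$-smooth for every noninteger $\sigma$. It has $v>0$, because $\Sigma>0$ almost everywhere, $f$ is nonconstant, and $\pi$ has a positive density. Theorems 2.4 and 6.1 thus allow any radius exponent below $1/6$ and $1/14$, respectively.

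Theorem 2.2 also covers a posterior with a Gaussian prior and Lipschitz, nondifferentiable losses, sampled with minibatch subgradients. The observable may be the indicator of any Borel set.

### 7.2 A local minimax bound

Suppose Assumption 2.1 holds and a query at $x$ returns a Gaussian vector with mean $b(x)$ and covariance $\Sigma(x)$, where $\Sigma$ is continuous and positive definite. An algorithm chooses $m$ query points adaptively, possibly at random, and returns an estimator $\widehat\theta_m$. The estimator may be tailored to $h$.

For a continuous compactly supported vector field $g$, let $\mathbb E_{m,g}$ and $\theta_{m,g}$ denote the expectation and the invariant mean when $b$ is replaced by $b+g/\sqrt m$. Fix a bounded, continuous, strictly increasing loss $\Lambda:[0,\infty)\to[0,\infty)$. Define

$$\mathcal R(h)=\sup_{\mathcal G}\ \liminf_{m\to\infty}\ \max_{g\in\mathcal G}\ \mathbb E_{m,g}\,\Lambda\big(\sqrt m\,|\widehat\theta_m-\theta_{m,g}|\big),$$

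where $\mathcal G$ ranges over finite sets of such fields. Put $\mathcal R_*(h)=\mathbb E\Lambda(\sqrt v\,|\xi|)$, with $\xi$ standard normal.

**Theorem 7.1** (Optimal variance). *In this Gaussian setting, suppose that under the drift $b$ the empirical measure of the query points converges weakly, in probability, to a deterministic probability measure $\lambda$.*

*(a) If $\lambda=\pi$, then $\mathcal R(h)\ge\mathcal R_*(h)$ for every $h$ of polynomial growth.*

*(b) If $\lambda\ne\pi$, there is a bounded $h$ for which every estimator has $\mathcal R(h)>\mathcal R_*(h)$.*

*(c) The balanced walk has $\lambda=\pi$, and $\widehat\theta_m=\bar h_m$ attains $\mathcal R(h)=\mathcal R_*(h)$ for every $h$ of polynomial growth.*

*Proof.* Write $x_k$ for the query points and $Z_k$ for the noises under $b$. The log-likelihood ratio of $b+g/\sqrt m$ against $b$ is

$$\frac1{\sqrt m}\sum_kg(x_k)^\top\Sigma(x_k)^{-1}Z_k-\frac1{2m}\sum_k(g^\top\Sigma^{-1}g)(x_k).$$

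By the martingale central limit theorem, the model along $g$ is locally asymptotically normal with information $J(g)=\lambda(g^\top\Sigma^{-1}g)$.

Let $\pi_\tau$ be the invariant law for $b+\tau g$. The Itô–Krylov formula under stationarity gives $\pi_\tau(Lf+\tau g\cdot\nabla f)=0$, that is,

$$\pi_\tau h-\pi h=-\tau\,\pi_\tau(g\cdot\nabla f).$$

Applying the same identity to the bounded observable $g\cdot\nabla f$ shows that $\pi_\tau(g\cdot\nabla f)\to\pi(g\cdot\nabla f)$ as $\tau\to0$. Hence $\sqrt m(\theta_{m,g}-\theta)\to-\pi(g\cdot\nabla f)$. If $J(g)>0$, the local asymptotic minimax theorem [VW96, Theorem 3.11.5], applied to the multiples of $g$, gives

$$\mathcal R(h)\ge\mathbb E\Lambda\Big(\frac{|\pi(g\cdot\nabla f)|}{\sqrt{J(g)}}\,|\xi|\Big). \tag{15}$$

For (a), we may assume $v>0$. Take $g=\chi\Sigma\nabla f$ with continuous cutoffs $\chi\uparrow1$. The ratio in (15) tends to $\sqrt v$.

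For (b), the measure $\pi-\lambda$ has a nonzero positive part. So there is $\chi\in C_c^\infty$ with $(\pi-\lambda)(\chi^2\Sigma_{11})>0$. Consider the two functions $j^{-1}\chi\sin(jx_1)$ and $j^{-1}\chi\cos(jx_1)$, where $x_1$ is the first coordinate. The sum of their energies $\nabla f^\top\Sigma\nabla f$ tends uniformly to $\chi^2\Sigma_{11}$ as $j\to\infty$. For large $j$, one of them therefore satisfies

$$\lambda(\nabla f^\top\Sigma\nabla f)<\pi(\nabla f^\top\Sigma\nabla f).$$

This $f$ is the Poisson solution for the bounded observable $h=Lf$. With $g=\Sigma\nabla f$, we have $\pi(g\cdot\nabla f)=v$ and $J(g)<v$, so the ratio in (15) exceeds $\sqrt v$. If $J(g)=0$, first add to $g$ a small field with positive information.

For (c), (10) gives $\lambda=\pi$. By Theorem 2.2 and the martingale central limit theorem, $\sqrt m(\bar h_m-\theta)$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $-\pi(g\cdot\nabla f)$. Le Cam's third lemma then gives $\sqrt m(\bar h_m-\theta_{m,g})\Rightarrow\mathcal N(0,v)$ under every local alternative $g$. □

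If $\Sigma$ is a constant multiple of the identity, the fields $\nabla(\chi f)$ with smooth cutoffs $\chi$ suffice in (a). The bound then persists when the drift is known to be a gradient. The theorem does not exclude a gain for one prescribed observable from placing the queries differently. Part (b) shows that such a design loses on another observable.

## A Estimates for the Poisson equation

**Lemma A.1** (Poisson solution). *Under Assumption 2.1, the diffusion has a unique invariant law $\pi$, with a positive density and all moments finite. There is a $C^1$ function $f$, lying in $W^{2,j}_{\rm loc}$ for every finite $j$, such that $Lf=h-\theta$ almost everywhere and*

$$|f|+|\nabla f|+|\psi|\le C\langle x\rangle^{a'}.$$

*The constants depend on $h$ only through $H$ and $a$. If the model is $\sigma$-smooth with $\sigma>0$, then $f\in\mathcal C^{\sigma+2}$.*

*Proof.* For every $j>0$, dissipativity gives $L\langle x\rangle^j\le-c_j\langle x\rangle^j+C_j$ with $c_j>0$. The noise is nondegenerate and the drift is locally bounded, so the time-one transition density exists and is bounded below on compact sets. By [DMT95, Theorem 5.2], the diffusion is geometrically ergodic in each polynomially weighted norm. This gives the claims on $\pi$, and

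$$|\mathbb E_xh(\mathsf X_t)-\theta|\le CHe^{-c_at}\langle x\rangle^a$$

after decreasing $c_a$ if necessary. Thus $f(x)=-\int_0^\infty\{\mathbb E_xh(\mathsf X_t)-\theta\}\,dt$ satisfies $|f|\le C\langle x\rangle^a$. By [PV01, Theorem 1], it lies in every $W^{2,j}_{\rm loc}$ and solves the equation.

Rescale the ball $B(x,1/\langle x\rangle)$ to unit size. The rescaled drift is bounded uniformly in $x$. The interior estimate [GT01, Theorem 9.11] and Sobolev embedding give polynomial bounds on $\nabla f$ and on its local Hölder seminorms of every order below one. The bound on $\psi$ follows from its definition. In the smooth case, repeated application of the interior Schauder estimate for the Laplacian to $\Delta f=\frac2\delta(h-\theta-b\cdot\nabla f)$ gives $f\in\mathcal C^{\sigma+2}$. □

**Lemma A.2** (Quadratic approximation). *For $0<s\le1/2$, let $O_s(x)$ be the uniform distance on $B(x,2s)$ from $f$ to the polynomials of degree at most two. Then $O_s(x)\le Cs^2\langle x\rangle^{a'}$, and $s^{-2}O_s(x)\to0$ for almost every $x$.*

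*Proof.* Fix $j>d$. The Poincaré and Morrey inequalities give, for every symmetric matrix $M$,

$$O_s(x)\le Cs^2\Big(\frac1{|B(x,2s)|}\int_{B(x,2s)}|D^2f-M|^j\Big)^{1/j}.$$

Taking $M=D^2f(x)$ at Lebesgue points proves the second claim.

For the first, let $\chi$ be a translate of a fixed smooth cutoff, equal to one on $B(x,1)$. By Lemma A.1, $\|\Delta(\chi f)\|_\infty\le C\langle x\rangle^{a'}$. Second-order Riesz transforms map $L^\infty$ into BMO [Ste93, Chapter IV], so the same bound holds for the BMO norm of $D^2(\chi f)$. Take $M$ to be the mean of $D^2f$ on $B(x,2s)$ and apply the John–Nirenberg inequality. □
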